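\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{RHP}[theorem]{Riemann-Hilbert Problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{Diag}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\K{\mathbb{K}}
\def\e{\mathsf{e}}
\numberwithin{equation}{section}

\title{A converse to the Tracy-Widom formula for the Pearcey process with piecewise analytic test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generating function of the Pearcey process, evaluated on a translated step function, is governed by a finite system of differential equations in the translation variable. We prove that, among real, compactly supported, piecewise analytic test functions, only step functions can have this property: for every other one, the generating function satisfies no algebraic differential equation. The proof combines Riemann-Hilbert methods with H\"older's theorem on the Gamma function. We also show that, for any bounded test function with compact support, an algebraic differential equation satisfied by the generating function remains true for every thinning of the process.
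\end{abstract}

{\bf Keywords:} Pearcey process, Generating function, Riemann-Hilbert problems, Differential transcendence.

\section{Introduction}
The Pearcey process describes the eigenvalues of large Hermitian random matrices near a cusp of their density, and non intersecting Brownian paths near the point where they separate into two groups \cite{BH98,TW06,BK07}. It is the determinantal process with kernel
\begin{equation}
K_P(x,y;\tau)=\frac{1}{(2\pi i)^2}\int_\Sigma\int_{i\R}\frac{e^{\theta_x(\mu)-\theta_y(\lambda)}}{\lambda-\mu}\,d\lambda\,d\mu,\qquad \theta_x(\mu)=\frac{\mu^4}{4}-\frac{\tau\mu^2}{2}-x\mu,
\end{equation}
where $\tau\in\R$ and $\Sigma$ is made of the rays from $\pm e^{i\pi/4}\infty$ to $0$ and from $0$ to $\pm e^{-i\pi/4}\infty$. Differential equations for its gap probabilities were found in \cite{TW06,AvM07,BC12}, and Charlier and Moreillon \cite{CM21} obtained a Hamiltonian system for the generating function on dilated symmetric intervals. For translated intervals, Chouteau \cite{Ch22} proved a Tracy-Widom formula, analogous to the one of Claeys and Doeraene \cite{CD18} for the Airy process.

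This article asks how far that formula can be extended. Let $k:\R\to\C$ be bounded and measurable with compact support, let $(x_i)$ be the points of the process, and set
\begin{equation}\label{defF}
F(s,\tau,k):=\E\Big(\prod_i\big(1-k(x_i-s)\big)\Big).
\end{equation}
This is the Fredholm determinant of the kernel $K_P(x+s,y+s)k(y)$, and it is entire in $s$. We call $k$ \emph{piecewise analytic} if there are $a_1<\dots<a_N$ such that $k=0$ outside $[a_1,a_N]$ and $k=k_j$ on $(a_j,a_{j+1})$, where $k_j$ is analytic in a neighbourhood of the closed interval $[a_j,a_{j+1}]$. We put $k_0=k_N=0$. If every $k_j$ is constant, $k$ is a \emph{step function}.

For a step function with values in $[0,1]$, Theorem 1.2 of \cite{Ch22} gives $\partial_s^2\log F=p^Tq$, where the vectors $p,q$ of size $N$ satisfy
\begin{equation}\label{system}
\left\{\begin{array}{l}
\partial_{sss}p^T+3(\partial_sp^T)qp^T+3p^Tq(\partial_sp^T)-\tau\partial_sp^T+p^T\diag(a_j+s)=0,\\
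\partial_{sss}q+3(\partial_sq)p^Tq+3qp^T(\partial_sq)-\tau\partial_sq-\diag(a_j+s)\,q=0.
\end{array}\right.
\end{equation}
In particular $F$ is \emph{differentially algebraic}: for some nonzero polynomial $\mathcal P$ with complex coefficients,
\begin{equation}\label{ADE}
\mathcal P(s,F,\partial_sF,\dots,\partial_s^dF)=0.
\end{equation}

For the sine and Airy kernels, general test functions lead to integro-differential equations, which are continuous versions of such systems \cite{IIKS90,ACQ11,CCR21}. These works leave open whether some finite system could serve as well. Irreducibility theorems for Painlev\'e equations (see \cite{CW} and its references) do not answer this, since they concern functions which already solve a differential equation. We know of no earlier answer for the Pearcey process. Our main result is the following.

\begin{theorem}\label{mainthm}
Let $\tau\in\R$ and let $k$ be real valued, compactly supported and piecewise analytic. If $k$ is not a step function, then $s\mapsto F(s,\tau,k)$ is not differentially algebraic.
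\end{theorem}

Thus, among piecewise analytic functions with values in $[0,1]$, the class treated in \cite{Ch22} is the largest possible. If a single constant $k_j$ is replaced by a non constant real analytic function, however close, no equation of any order or degree remains. The function $k$ need not have a jump: $k(x)=\max(1-|x|,0)$ is an example.

\begin{remark}
For $k$ as in Theorem \ref{mainthm}, $\partial_s^2\log F$ is not a rational expression in the solution of any finite system $y'=Q(s,y)$ with $Q$ rational. This remains so if Pearcey integrals, Painlev\'e transcendents or other differentially algebraic functions are allowed as coefficients. Indeed, such a formula would put $F$ in a differential field of finite transcendence degree over $\C$.
\end{remark}

The first step of the proof needs no regularity of $k$.

\begin{theorem}\label{thinning}
Let $\tau\in\R$ and let $k$ be bounded and measurable with compact support. If $F(\cdot,\tau,k)$ satisfies \eqref{ADE}, then $F(\cdot,\tau,tk)$ satisfies the same equation for every $t\in\C$.
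\end{theorem}

\begin{remark}
We do not know whether Theorem \ref{mainthm} holds for all bounded $k$ with compact support. It does imply that $F$ is not differentially algebraic for a Baire generic real smooth $k$ supported in $[-1,1]$. To see this, note that \eqref{ADE} holds with order and degree at most $d$ exactly when the Wronskian of the corresponding monomials vanishes. This Wronskian is continuous in $k\in L^1$ and analytic along lines. If it vanished on an open set of smooth functions, it would vanish for $\max(1-|x|,0)$.
\end{remark}

In Section \ref{section2} we show that \eqref{ADE} extends to a two-parameter family of determinants, which proves Theorem \ref{thinning}. This step is modelled on the density theorem of Ramis for linear equations \cite{vdPS03}. In Section \ref{section3} we expand these determinants to all orders in infinitely many complex regions. We use confluent hypergeometric parametrices with variable parameters, as Kitanine, Kozlowski, Maillet, Slavnov and Terras \cite{KKMST09} did for the generalized sine kernel. The regions correspond to integer shifts of Fisher-Hartwig exponents, as in \cite{DIK11}. In Section \ref{section4} we show that a differential equation would bound the transcendence degree of the coefficients of these expansions, in the spirit of Ritt and Gourin \cite{RG27}. The coefficients contain all the derivatives of $\Gamma'/\Gamma$, so that H\"older's theorem \cite{Ho87} gives a contradiction. Two lemmas on special functions are proved in the Appendix.

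\section{From the generating function to a family of determinants}\label{section2}
Throughout, $\tau$ is fixed, $\e_{ij}$ are the $3\times3$ matrix units and $\sigma_3=\diag(1,-1,0)$.

\subsection*{The Pearcey kernel and three fundamental matrices}
Let $y_1,y_2,y_3$ be the integrals $\int e^{-u^4/4-\tau u^2/2+iuz}du$ taken from $i\infty$ to $+\infty$, from $-\infty$ to $i\infty$ and from $-i\infty$ to $i\infty$ respectively. Their Wronskian matrix $\Psi_0$ has constant nonzero determinant and satisfies
$$\Psi_0'=\mathcal A\Psi_0,\qquad \mathcal A(z)=\e_{12}+\e_{23}+z\e_{31}+\tau\e_{32}.$$
Define $\Psi_1=\Psi_0(I+\e_{13})$ and $\Psi_2=\Psi_1(I+\e_{12})$. With $\omega=e^{2\pi i/3}$ and principal branches, let
$$\vartheta_m(z)=\tfrac34\omega^mz^{4/3}+\tfrac\tau2\omega^{2m}z^{2/3},\qquad \Theta=\diag(\vartheta_1,\vartheta_2,\vartheta_3),\qquad H_l=\Psi_le^{-\Theta}.$$
Then $\vartheta_1-\vartheta_2=i\phi$, where $\phi(z)=\frac{3\sqrt3}{4}z^{4/3}-\frac{\sqrt3\tau}{2}z^{2/3}$.

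We use two facts from \cite{BK07}, as presented in \cite[Section 2.1]{DXZ21}. The matrix $\widetilde\Psi$ of \cite{DXZ21} is the Wronskian matrix of $(y_1+y_2,y_1,y_1+y_3)$. First, formula (2.17) there says that, up to a transposition which does not affect determinants, the Pearcey kernel is
\begin{equation}\label{kernel}
\frac{(1,-1,0)\,\Psi_0(y)^{-1}\Psi_0(x)\,(1,1,0)^T}{2\pi i(x-y)}.
\end{equation}
Second, for $l=0,1,2$, in closed subsectors of $|\arg z-l\pi/4|<\pi/2$ there is a complete saddle point expansion
\begin{equation}\label{Hexp}
H_l(z)\sim\diag(z^{-1/3},1,z^{1/3})\big(C_0+C_1z^{-2/3}+C_2z^{-4/3}+\cdots\big).
\end{equation}
Here $C_0$ is a multiple of a unitary matrix and has no zero entry. The sectors follow from (2.13)--(2.15) of \cite{DXZ21}, which treat $y_1+y_2$ for $\arg z\in(0,\pi)$, $y_1$ for $\arg z\in(-\frac{3\pi}4,\frac{5\pi}4)$ and $y_1+y_3$ for $\arg z\in(-\frac\pi4,\frac{7\pi}4)$. One also uses $y_2(z)=\overline{y_1(\bar z)}$, $y_3(z)=-\overline{y_3(\bar z)}$ and the decay of $e^{\vartheta_1-\vartheta_3}$ for $\arg z\in(-\frac\pi4,\frac\pi2)$.

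\subsection*{A determinant of slow growth}
Let $W_s(x)=\Psi_0(s+x)\Psi_0(s)^{-1}$. For a traceless matrix $X$, the kernel
$$K_{s,X}(x,y)=\frac{\Tr\big(W_s(y)^{-1}W_s(x)X\big)}{2\pi i(x-y)}$$
is entire in all its variables. Set $\mathcal F(s,X)=\det(1-K_{s,X}k)$. For $t\in\C$ and $\kappa\in\C^*$ define
\begin{equation}\label{family}
\xi_{t,\kappa}=t\begin{pmatrix}1&-\kappa&0\\ \kappa^{-1}&-1&0\\0&0&0\end{pmatrix},\qquad F_{t,\kappa}(s)=\mathcal F\big(s,\Psi_0(s)\xi_{t,\kappa}\Psi_0(s)^{-1}\big).
\end{equation}
By \eqref{kernel}, $F_{t,1}(s)=F(s,\tau,tk)$.

Let $\mathcal S$ be the ring of entire functions $\mathcal G$ on $\C\times\mathfrak{sl}_3(\C)$ such that, for some $C$,
$$\log|\mathcal G(s,X)|\leq C\big(1+|s|^{1/3}+\log^+\|X\|\big)^2.$$
It contains the polynomials and, by Cauchy's estimates, it is stable under partial derivatives.

\begin{lemma}\label{growth}
$\mathcal F\in\mathcal S$.
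\end{lemma}
\begin{proof}
Let $k$ be supported in $[-a,a]$ and put $v=(1+|s|)^{1/3}$. For $|x|\leq4a$, the conjugate of $\mathcal A(s+x)$ by $\diag(1,v^{-1},v^{-2})$ is $O(v)$. Gronwall's lemma gives $\|W_s(x)^{\pm1}\|\leq e^{Cv}$ there. By the maximum principle, $|K_{s,X}(x,y)|\leq m:=\|X\|e^{C'v}$ for $|x|,|y|\leq3a$.

For $x_1,\dots,x_n\in[-a,a]$, the function $u\mapsto\det K_{s,X}(ux_i,x_j)$ vanishes to order at least $n(n-1)/2$ at $0$. By Hadamard's inequality it is bounded by $n^{n/2}m^n$ for $|u|\leq e$. Schwarz's lemma and the Fredholm series give
$$|\mathcal F(s,X)|\leq\sum_{n\geq0}(Cm)^ne^{-n(n-1)/2}\leq\exp\big(C''(1+\log^+m)^2\big).$$
\end{proof}

\subsection*{Proof of Theorem \ref{thinning}}
Theorem \ref{thinning} is the case $\kappa=1$ of the next statement.

\begin{proposition}\label{transfer}
If $F_{1,1}$ satisfies \eqref{ADE}, then so does $F_{t,\kappa}$ for all $t\in\C$ and $\kappa\in\C^*$.
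\end{proposition}
\begin{proof}
Along any curve $X=\Psi_0(s)\xi\Psi_0(s)^{-1}$, the derivative in $s$ is given by the vector field $D=\partial_s+[\mathcal A(s),X]\cdot\partial_X$. By Lemma \ref{growth}, $\mathcal G=\mathcal P(s,\mathcal F,D\mathcal F,\dots,D^d\mathcal F)$ belongs to $\mathcal S$. For an invertible matrix $Y$ write $G(s,Y)=\mathcal G(s,Y\xi_{1,1}Y^{-1})$. The hypothesis is $G(s,\Psi_0(s))\equiv0$.

We begin with a uniqueness statement. Let $Y$ be constant and $f(s)=G(s,H_l(s)Y)$. Suppose that $f$ has distinct zeros $s_m$ such that $|s_m|\asymp m^{3/4}$ and $\arg s_m$ tends to $l\pi/4$ or to $(l+1)\pi/4$. Then $f\equiv0$ on $\C\setminus(-\infty,0]$. Indeed, use the variable $u=(e^{-il\pi/4}s)^{5/4}$ in the half plane $\Re u>1$. There $H_l^{\pm1}$ grow polynomially by \eqref{Hexp}, so $\log|f|\leq C|u|^{8/15}$. Hence $f\exp(-C'u^{8/15})$ is bounded. Its zeros $u_m$ go to infinity non tangentially with $|u_m|\asymp m^{15/16}$, which violates the Blaschke condition.

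We apply this three times. Since $e^\Theta$ and $\diag(e^{i\phi},1,1)$ act in the same way on $\xi_{1,1}$, the function $G(s,H_0(s)\diag(c_1,1,1))$ vanishes wherever $e^{i\phi(s)}=c_1$. For $c_1\neq0$ this gives a sequence of zeros as above with $\arg s_m\to0$. So the function vanishes identically. Next,
$$H_0=H_1(I-e^{\vartheta_1-\vartheta_3}\e_{13}),\qquad H_1=H_2(I-e^{\vartheta_1-\vartheta_2}\e_{12}).$$
For $c_3\neq0$, the equation $e^{\vartheta_1-\vartheta_3}=-c_3$ has such a sequence of solutions with $\arg s_m\to\pi/2$. Therefore $G(s,H_1(s)(I+c_3\e_{13})\diag(c_1,1,1))\equiv0$. For $c_2\neq0$, the equation $e^{\vartheta_1-\vartheta_2}=-c_2$ has such a sequence with $\arg s_m\to3\pi/4$. Using continuity in $c_2,c_3$, we conclude that
$$G(s,H_2(s)Y)\equiv0\qquad\text{for all }Y\in\mathcal B,$$
where $\mathcal B$ is the group of matrices with first row $(c_1,c_2,c_3)$, $c_1\neq0$, whose other rows are those of $I$.

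Now $\Psi_0\in H_2e^\Theta\mathcal B$, and $e^\Theta$ normalises $\mathcal B$ and acts on $\xi_{1,1}$ as an element of $\mathcal B$. Hence $G(s,\Psi_0(s)Y)\equiv0$ for all $Y\in\mathcal B$. The first row $(\kappa/t,\kappa-\kappa/t,0)$ gives $Y\xi_{1,1}Y^{-1}=\xi_{t,\kappa}$. The case $t=0$ follows by continuity.
\end{proof}

\section{Study of the Riemann-Hilbert problem associated to $F_{t,\kappa}$}\label{section3}
From now on $k$ is real, piecewise analytic and not a step function. We discard any point $a_j$ near which $k_j\equiv k_{j-1}$. Fix $t>0$ so small that each $w_j=1-tk_j$ is positive on its closed interval, and let $w=1-tk$. Near $a_j$ define
\begin{equation}
\beta_j(z)=\frac1{2\pi i}\log\frac{w_j(z)}{w_{j-1}(z)},\qquad\beta_j(a_j)\in i\R,
\end{equation}
and let $\alpha_j\in\{0,1,2,\dots\}$ be the order of vanishing of $\beta_j$ at $a_j$. We study $h=\partial_s\log F_{t,\kappa}$.

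\begin{RHP}[RHP for $Y$]\label{RHPY}
We look for a $3\times3$ matrix $Y(z)$ such that:
\begin{itemize}
\item $Y$ is analytic on $\C\setminus[a_1,a_N]$, with at most logarithmic growth at the points $a_j$;
\item $Y_+(z)=Y_-(z)\big(I-k(z)\Psi_0(s+z)\xi_{t,\kappa}\Psi_0(s+z)^{-1}\big)$ on each $(a_j,a_{j+1})$;
\item $Y(z)=I+Y_1/z+O(z^{-2})$ as $z\to\infty$.
\end{itemize}
\end{RHP}

Write $\xi_{t,\kappa}=uv^T$. The kernel defining $F_{t,\kappa}$ is $g(y)^Tf(x)/(x-y)$, where $f(x)=\Psi_0(s+x)u$ and $g(y)^T=v^T\Psi_0(s+y)^{-1}/2\pi i$. By \cite{IIKS90}, the problem is solvable exactly when $F_{t,\kappa}(s)\neq0$, and then $Y_1=\int k\,((1-Kk)^{-1}f)\,g^T$. The derivative of the kernel in $s$ is $f_1(x)g_3(y)$, and so
\begin{equation}\label{hY}
h=-\Tr(\e_{31}Y_1).
\end{equation}

\subsection*{The asymptotic regions}
We replace $(s,\kappa)$ by the independent variables
$$r=\sqrt3\,s^{1/3},\qquad\Lambda=\kappa e^{i\phi(s)},$$
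and write $L=\log r$. Note that $\phi'(s)=r-\tau/r$.

Let $\nu>0$ be such that $\nu(a_i-a_j)\notin\Z$ for $i\neq j$. For $\nu_0\in\R$ such that no $\nu_0+\nu a_j$ is an integer, define three integers for each $j$:
\begin{itemize}
\item $m_j$ has the parity of $\alpha_j$ and satisfies $|\nu_0+\nu a_j-m_j|<1$;
\item $b_j$ is the point of $[-\alpha_j,\alpha_j]$ nearest to $m_j$;
\item $n_j=(m_j-b_j)/2$.
\end{itemize}
As $\nu_0$ increases, $\sum n_j$ goes from $-\infty$ to $+\infty$ by steps of $1$. We choose $\nu_0$ so that $\sum n_j=0$. With $\bar a=\frac1N\sum a_j$, this gives
\begin{equation}\label{nj}
2n_j=\nu(a_j-\bar a)+O(1)\qquad\text{as }\nu\to\infty.
\end{equation}
In this section $\nu$ is fixed, and $\Re r\to+\infty$ in the region
$$\Omega_\nu:\qquad\big|\log|\Lambda|-\nu_0\log|r|\big|<1,\qquad\big|\log|e^{ir}|-\nu\log|r|\big|<1.$$
There $\Im r=O(\log|r|)$, so that $\arg s\to0$. Set
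\begin{equation}\label{Ej}
E_j=\Lambda\,e^{ia_jr}\,r^{2\beta_j(a_j)-m_j}.
\end{equation}
Let $\mathfrak G$ be the multiplicative group of functions generated by $r,E_1,\dots,E_N$. Its elements, which we call monomials, have the form $\mathfrak g=\Lambda^le^{i\mu r}r^\gamma$. They satisfy $|\mathfrak g|\asymp|r|^{\deg\mathfrak g}$ in $\Omega_\nu$, where $\deg\mathfrak g=l\nu_0+\mu\nu+\Re\gamma$.

Let $\mathfrak M$ be the monoid generated by $r^{-1}$ and the $r^{-1}E_j^{\pm1}$. These generators have negative degree, because $|\deg E_j|<1$. By a \emph{series} we mean a formal sum $\sum c_{\mathfrak g}(L)\mathfrak g$ with polynomial coefficients, supported in $r^q\mathfrak M$ for some integer $q$. It has finitely many terms above each degree. A function is \emph{asymptotic} to a series if, for every $q$, it differs by $O(|r|^{-q})$ from the sum of the terms of degree at least $-q$.

By Cauchy's estimates in $r$ and $\log\Lambda$, such expansions of analytic functions may be differentiated in the smaller region where the bounds $1$ are replaced by $\frac12$. They are also unique there. Indeed, take $r=T-i\nu\log T$ and $\Lambda=T^{\nu_0}e^{i\chi}$. Then
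$$\mathfrak g=T^{\deg\mathfrak g}\,e^{il\chi}e^{i\mu T}T^{i\Im\gamma}\,(1+o(1)).$$
For distinct monomials of the same degree, the oscillating factors are orthonormal for the mean with respect to $d\chi\,dT/T$. So the terms of highest degree and highest power of $L$ cannot cancel.

\subsection*{Opening of the lenses}
Fix a large disc containing $[a_1,a_N]$, and let $D_\infty$ be its exterior. Put $X=H_0(s)^{-1}YH_0(s+z)$ in the disc and $X=H_0(s)^{-1}YH_0(s)$ in $D_\infty$. With $\mathcal E(z)=\kappa e^{i\phi(s+z)}$, the jump of $X$ on $[a_1,a_N]$ is
$$\begin{pmatrix}w&(1-w)\mathcal E&0\\(w-1)\mathcal E^{-1}&2-w&0\\0&0&1\end{pmatrix}=\big(I+(1-w^{-1})\mathcal E^{-1}\e_{21}\big)\,w^{\sigma_3}\,\big(I-(1-w^{-1})\mathcal E\e_{12}\big).$$
Let $\eta>0$ be small. In the rectangle $a_j<\Re z<a_{j+1}$, $|\Im z|<2\eta$, multiply $X$ on the right by $I+(1-w_j^{-1})\mathcal E\e_{12}$ if $\Im z>0$, and by $I+(1-w_j^{-1})\mathcal E^{-1}\e_{21}$ if $\Im z<0$. Then multiply everywhere on the right by $\delta^{-\sigma_3}$, where
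$$\delta(z)=\exp\Big(\frac1{2\pi i}\int_\R\frac{\log w(y)}{y-z}dy\Big)\prod_{j=1}^N(z-a_j)^{n_j}=1+\frac{\delta_1}z+O(z^{-2}).$$
The resulting matrix $S$ has no jump on $\R$. Its jumps on the parts of the rectangles where $|\Im z|\geq\eta$ are $I+O(e^{-c|r|})$. On the vertical segment through $a_j$, with $\varrho=w_{j-1}^{-1}-w_j^{-1}$,
\begin{equation}\label{Sjump}
S_{\rm right}=S_{\rm left}\times\begin{cases}I+\varrho\,\mathcal E\delta^2\e_{12},&\Im z>0,\\ I+\varrho\,\mathcal E^{-1}\delta^{-2}\e_{21},&\Im z<0.\end{cases}
\end{equation}
On the large circle, the inner value of $S$ is its outer value times
\begin{equation}\label{Minf}
M_\infty=\delta^{\sigma_3}H_0(s)^{-1}H_0(s+z)\delta^{-\sigma_3}.
\end{equation}
By \eqref{Hexp}, $M_\infty-I$ has an expansion in positive powers of $1/r$. Its coefficients are meromorphic in $D_\infty$, with a pole at infinity only, and their Laurent coefficients are polynomials in $n_1,\dots,n_N$.

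\subsection*{Local parametrices}
We work in the disc $D_j=\{|\zeta|<\eta\}$, where $\zeta=z-a_j$, and we drop some indices $j$. Put
$$A(z)=n_j-\beta_j(z),\qquad B(z)=A(z)+b_j,\qquad d_\pm(z)=\delta(z)(\mp i\zeta)^{-A(z)}\quad\text{for }\pm\Im\zeta>0.$$
On the real line, $d_+/d_-$ equals $w_je^{i\pi A}$ to the right of $a_j$ and $w_{j-1}e^{-i\pi A}$ to the left. These are the same analytic function. Since $d_\pm$ and their inverses are bounded, they extend analytically to $D_j$, without zeros. Moreover
\begin{equation}\label{dd}
\varrho=-2i\sin(\pi A)\frac{d_-}{d_+},\qquad d_+d_-=d_j^0(z)\prod_{i\neq j}(z-a_i)^{2n_i},
\end{equation}
where $d_j^0$ does not depend on the integers $n_i$. Define
\begin{equation}\label{gpm}
g_{j,\pm}(z)=-\frac{\sin\pi A}{\pi}\,\Gamma(1\pm A)\,\Gamma(1\pm B)\,(d_+d_-)^{\pm1}(\mp i\zeta)^{\mp b_j}.
\end{equation}
These functions do not depend on $(r,\Lambda)$, and the reflection formula gives $g_{j,+}g_{j,-}=AB$. Finally set
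$$\rho(z)=\frac{\phi(s+z)-\phi(s+a_j)}{\zeta}=r+O(r^{-1}),\qquad x=-i\rho\zeta,\qquad\gamma_\pm=g_{j,\pm}\big(\mathcal E(a_j)\rho^{-A-B}\big)^{\pm1}.$$

Let $M_j(z)$ be the matrix \eqref{model} of the Appendix with these values of $x,A,B,\gamma_\pm$, completed by a third diagonal entry $1$. In the right half of $D_j$ we use its analytic continuation from $\Im x<0$, and in the left half its continuation from $\Im x>0$.

\begin{lemma}\label{local}
For small $\eta$, the functions $g_{j,\pm}$ are analytic in $D_j$. They do not vanish at $a_j$ if $n_j\neq0$. The matrix $M_j$ has the jumps \eqref{Sjump}, and $M_j\delta^{\sigma_3}=O(\log|\zeta|)$ as $\zeta\to0$.
\end{lemma}
\begin{proof}
Since $\mathcal E(z)=\mathcal E(a_j)e^{-x}$, the jumps follow by inserting \eqref{dd} and \eqref{gpm} in Lemma \ref{modellemma}(i).

Suppose $m_j\geq0$, so that $n_j\geq0$ and $0\leq b_j\leq\alpha_j$. As $\beta_j(a_j)\in i\R$, the function $\sin\pi A$ vanishes at $a_j$ to order exactly $\alpha_j$. Hence $g_{j,+}$ is analytic and vanishes to order $\alpha_j-b_j$. If $n_j\geq1$, then $b_j=\alpha_j$, and $g_{j,-}=AB/g_{j,+}$ is analytic and nonzero. If $n_j=0$, then $A=-\beta_j$, and $g_{j,-}$ is analytic and $O(\zeta^{b_j})$. In both cases
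\begin{equation}\label{vanish}
\frac1{\Gamma(-A)}=O(\zeta^{b_j}),\qquad\frac{g_{j,-}}{\Gamma(1-A)}=O(\zeta^{b_j}).
\end{equation}
Up to bounded factors, the entries of the upper block of $M_j\delta^{\sigma_3}$ are
$$\begin{pmatrix}U(-A,1+b_j,x)&g_{j,+}U(1+A,1-b_j,-x)\\ g_{j,-}U(1-A,1+b_j,x)&U(A,1-b_j,-x)\end{pmatrix},$$
where $U$ is Kummer's function. For an integer $b\geq0$, as $x\to0$ and locally uniformly in $c$, we have \cite[\S13.2]{DLMF}
$$U(c,1-b,x)=O(\log|x|),\qquad U(c,1+b,x)=\Gamma(c)^{-1}O(x^{-b})+O(\log|x|).$$
Together with \eqref{vanish}, this proves the bound. The case $m_j\leq0$ follows by changing the signs of $A,B,b_j$ and exchanging the roles of $g_{j,+}$ and $g_{j,-}$.
\end{proof}

On $\partial D_j$ we expand $M_j$ by \eqref{phi}, using $A+B=m_j-2\beta_j$ and
$$\gamma_\pm=g_{j,\pm}(z)\,E_j^{\pm1}\,e^{\pm2(\beta_j(z)-\beta_j(a_j))L}\,\big(1+O(r^{-1})\big).$$
The last factor has an expansion in $1/r$ with coefficients polynomial in $z$ and $A+B$. We obtain a series $\hat M_j$ with the following structure.
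\begin{itemize}
\item[(S)] The diagonal, $(1,2)$ and $(2,1)$ entries of $\hat M_j-I$ are series in the monomials $r^{-q}$, $r^{-q}E_j$ and $r^{-q}E_j^{-1}$ respectively, with $q\geq1$. The coefficient of such a monomial is analytic in $D_j\setminus\{a_j\}$, with a pole of order at most $q$. Its Laurent coefficients at $a_j$ are polynomials in $L$, $n_j$, $b_j$ and the Taylor coefficients of $g_{j,\pm}$. These polynomials do not depend on $\nu$.
\end{itemize}
Let $\hat M_\infty$ be the expansion of \eqref{Minf}.

\subsection*{The expansion of $h$}
\begin{RHP}[formal RHP for $\hat R$]\label{RHPR}
We look for $\hat R=I+\sum_{\mathfrak g\in\mathfrak M\setminus\{1\}}R_{\mathfrak g}\,\mathfrak g$ such that:
\begin{itemize}
\item each $R_{\mathfrak g}$ is polynomial in $L$ and rational in $z$, with poles in $\{a_1,\dots,a_N,\infty\}$;
\item the coefficients of $\hat R^{(j)}:=\hat R\hat M_j^{-1}$ are regular at $a_j$;
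\item $\hat R\hat M_\infty^{-1}=I+\hat R_1/z+O(z^{-2})$, coefficient by coefficient.
\end{itemize}
\end{RHP}
These conditions prescribe the principal parts of $R_{\mathfrak g}$ at the $a_j$, and its polynomial part, in terms of the $R_{\mathfrak g'}$ with $\mathfrak g'$ a proper divisor of $\mathfrak g$ in $\mathfrak M$. So there is a unique solution. Its coefficients are polynomials in the Laurent coefficients of the $\hat M_j$ and of $\hat M_\infty$.

By \eqref{Hexp}, $H_0(s)^{-1}\e_{31}H_0(s)$ has an expansion $\hat Q=r^{-2}(Q_0+O(r^{-2}))$. The matrix $Q_0$ is a nonzero multiple of $C_0^{-1}\e_{31}C_0$, and so has no zero entry.

\begin{proposition}\label{expansion}
In $\Omega_\nu$, for large $\Re r$, we have $F_{t,\kappa}(s)\neq0$, and $h$ is asymptotic to
\begin{equation}\label{hhat}
\hat h=-\Tr\big(\hat Q\,(\hat R_1+\delta_1\sigma_3)\big).
\end{equation}
\end{proposition}
\begin{proof}
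Take $\eta$ so small that $|\deg E_j|+2\sup_{D_j}|\beta_j-\beta_j(a_j)|<1$ for all $j$. Consider the problem for $R$, where $R=SM_j^{-1}$ in $D_j$ for $1\leq j\leq N$ and $R=S$ elsewhere. Its jumps on the circles are $M_j$ and $M_\infty$, which are $I+O(|r|^{-c})$. Its other jumps are exponentially small. By the small norm theorem it has a solution, analytic in each $D_j$. By Lemma \ref{local}, undoing the transformations gives a solution of RHP \ref{RHPY}, with
$$Y_1=H_0(s)(R_1+\delta_1\sigma_3)H_0(s)^{-1},\qquad R=I+R_1/z+O(z^{-2}).$$
To compute $R_1$ up to any given power of $1/r$, we may discard the exponentially small jumps, and truncate both the Neumann series and the expansions on the circles. The truncated jumps are meromorphic in the discs, so each Cauchy integral extracts a principal part (at infinity, a polynomial part). This is the recursion which solves RHP \ref{RHPR}. Hence $R_1$ is asymptotic to $\hat R_1$, and \eqref{hY} gives the result.
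\end{proof}

\section{The coefficients of the logarithmic derivative and proof of Theorem \ref{mainthm}}\label{section4}
We now let $\nu$ tend to infinity along a sequence. Call $j$ \emph{moving} if $a_j\neq\bar a$. All indices but at most one are moving. By \eqref{nj}, after passing to a subsequence we may assume:
\begin{itemize}
\item for moving $j$, $b_j$ is constant, $n_j\neq0$, and $n_j$ tends to $+\infty$ or to $-\infty$;
\item for a non moving $j$, $b_j$ and $n_j$ are constant;
\item for every $(l_j)\in\Z^N$ with $\sum l_j=\sum l_ja_j=0$, the integer $\sum l_jm_j$ is constant.
\end{itemize}
For the last point, note that $\sum l_jm_j=\sum l_j(m_j-\nu_0-\nu a_j)$ is bounded, and that it suffices to consider a basis of this lattice. It implies that the multiplicative relations between $r,E_1,\dots,E_N$ are the same for all $\nu$. So we may identify all the groups $\mathfrak G$ and all the monoids $\mathfrak M$. From now on $\deg$ is the degree attached to the first value of $\nu$.

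\subsection*{A single formal solution}
Let $\K$ be the quotient of the ring of complex sequences by a maximal ideal containing the finitely supported ones. It is a field containing $\C$, and a sequence which is eventually nonzero has a nonzero image. We regard the $n_j$, the numbers $c_j=\prod_{i\neq j}(a_j-a_i)^{2n_i}$ and the Taylor coefficients of $g_{j,\pm}$ as elements of $\K$. For moving $j$, the element $n_j$ is transcendental over $\C$, and $g_{j,\pm}(a_j)\neq0$ by Lemma \ref{local}. Put
$$\K_0=\C(n_1,\dots,n_N,c_1,\dots,c_N).$$
By (S), the formal objects of Section \ref{section3} are given by the same polynomials for all $\nu$. They define series $\hat M_j,\hat M_\infty,\hat R,\hat h$ over $\K$, which satisfy RHP \ref{RHPR} and \eqref{hhat}.

The group $\mathfrak G$ is torsion free, so it has a total order refining the degree. Our series then lie in the Hahn field $\mathbb H$ of formal sums $\sum c_{\mathfrak g}\mathfrak g$, with $c_{\mathfrak g}\in\K(L)$, in which every nonempty subset of the support has a largest element. The operator $3s\,\partial_s$ at fixed $\kappa$ induces a derivation $\mathcal D$ of $\mathbb H$, zero on $\K$, with
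$$\mathcal Dr=r,\qquad\mathcal DL=1,\qquad\mathcal DE_j=\Big(\frac{i}{\sqrt3}(r^4-\tau r^2)+ia_jr+2\beta_j(a_j)-m_j\Big)E_j.$$

\begin{lemma}\label{constants}
The field of constants of $\mathcal D$ in $\mathbb H$ is $\K$.
\end{lemma}
\begin{proof}
The derivation preserves each coset of $r^\Z$. So let $f\neq0$ be a constant supported in one coset, with leading term $c(L)\mathfrak g$. If the polynomial $\mathcal D\mathfrak g/\mathfrak g$ has positive degree in $r$, then $\mathcal Df$ has a nonzero leading term. Thus $\mathfrak g=r^\gamma$, with $\gamma\in\C$ independent of $\nu$, and $c'+\gamma c=0$. As $c$ is rational, $\gamma=0$ and $c\in\K$. The same argument applied to $f-c$ gives $f=c$.
\end{proof}

\subsection*{Variation of the coefficients}
Let $\partial$ be a derivation of $\K$ which vanishes on $\K_0$. It acts on the coefficients of series, with $\partial L=\partial z=0$, and it commutes with $\mathcal D$. The next proposition says that $\hat h$ detects every variation of the functions \eqref{gpm}.

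\begin{proposition}\label{detect}
If $\partial\hat h=0$, then $\partial g_{j,\pm}=0$ for every $j$.
\end{proposition}
\begin{proof}
The coefficients of $\hat M_\infty$, $\delta_1$ and $\hat Q$ lie in $\K_0$. By \eqref{dd}, so do those of $g_{j,\pm}$ if $j$ is not moving. For moving $j$, the relation $g_{j,+}g_{j,-}=AB$ gives $\partial g_{j,\pm}=\pm\lambda_jg_{j,\pm}$ for some $\lambda_j\in\K[[\zeta]]$. Writing $M_{ab}$ for the entries of $\hat M_j$ and using $\det\hat M_j=1$, we get
\begin{equation}\label{dM}
(\partial\hat M_j)\hat M_j^{-1}=\lambda_j\big(M_{11}M_{12}\,\e_{12}-M_{21}M_{22}\,\e_{21}-M_{12}M_{21}\,\sigma_3\big).
\end{equation}
The coefficients of $(\partial\hat R)\hat R^{-1}$ are rational in $z$, and at infinity this matrix is $\partial\hat R_1/z+O(z^{-2})$. Since $\hat R=\hat R^{(j)}\hat M_j$ near $a_j$, the residue theorem gives
\begin{equation}\label{dh}
\partial\hat h=-\sum_{j\text{ moving}}\operatorname*{Res}_{z=a_j}\Tr\Big(\hat Q\,\hat R^{(j)}(\partial\hat M_j)\hat M_j^{-1}(\hat R^{(j)})^{-1}\Big).
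\end{equation}

Suppose that $\lambda_j\neq0$, and let $m$ be its order of vanishing. By (S), a term $r^{-q}$ or $r^{-q}E_j^{\pm1}$ in the bracket of \eqref{dM} has a pole of order at most $q$. It therefore contributes to the residue only if $q\geq m+1$. Moreover $\hat R^{(j)}-I$ is regular at $a_j$ and has negative degree. So the $j$-th term of \eqref{dh} is
\begin{equation}\label{lead}
r^{-m-3}\big(e_+E_j+e_0+e_-E_j^{-1}\big)+\big(\text{terms of degree}<-m-3+|\deg E_j|\big).
\end{equation}
The coefficient $e_+$ comes from the term $x^{-m-1}$ of $M_{11}M_{12}$, with all analytic factors evaluated at $a_j$. Up to a nonzero complex number, it is the product of the leading coefficient of $\lambda_j$, of $(Q_0)_{21}$, of $g_{j,+}(a_j)$ and of $\pi_m(A(a_j),B(a_j))$, where $\pi_m$ is defined in Lemma \ref{modellemma}(iii). The last factor is nonzero by that lemma, since $A(a_j)$ is transcendental over $\C$. So $e_+\neq0$. In the same way $e_-\neq0$, the factors being $(Q_0)_{12}$, $g_{j,-}(a_j)$ and $\pi_m(A(a_j)-1,B(a_j)-1)$.

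Among the $j$ with $\lambda_j\neq0$, choose one for which $-m-3+|\deg E_j|$ is largest. One of the monomials $r^{-m-3}E_j^{\pm1}$ has this degree. By \eqref{lead} it occurs in no other term of \eqref{dh}, because the $a_i$ are distinct. Hence $\partial\hat h\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
Suppose that $F=F_{1,1}$ is differentially algebraic. It is not identically zero, by Theorem \ref{thinning} with $t=0$. So $F'/F$ satisfies an algebraic differential equation, of order $d$ say. After clearing denominators, Proposition \ref{transfer} shows that $h$ satisfies the same equation for every $\kappa$. We write it in terms of $r$ and $\mathcal D$. By Proposition \ref{expansion} and the uniqueness of expansions, it holds for the series attached to each $\nu$, and hence for $\hat h\in\mathbb H$.

Among the nonzero $\mathcal Q\in\C[r,u_0,\dots,u_d]$ with $\mathcal Q(r,\hat h,\dots,\mathcal D^d\hat h)=0$, take one of least degree in the $u_i$. Its derivatives $\mathcal Q_{u_i}$ do not all vanish at $\hat h$. For every derivation $\partial$ of $\K$ over $\K_0$,
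$$\sum_{i=0}^d\mathcal Q_{u_i}(r,\hat h,\dots,\mathcal D^d\hat h)\,\mathcal D^i(\partial\hat h)=0.$$
By Lemma \ref{constants}, the solutions of this linear equation form a space of dimension at most $d$ over $\K$.

Let $\K_1$ be generated over $\K_0$ by the Taylor coefficients of all the $g_{j,\pm}$. If $d+1$ of these coefficients were algebraically independent over $\K_0$, there would be derivations $\partial_0,\dots,\partial_d$ of $\K$ over $\K_0$ dual to them. A nontrivial $\K$-linear combination of these derivations would annihilate $\hat h$, contrary to Proposition \ref{detect}. Therefore
\begin{equation}\label{finite}
\operatorname{trdeg}_\C\K_1\leq d+2N.
\end{equation}

Now we use that $k$ is not a step function. The function $\beta_j$ is not constant at the left end of the first non constant piece, nor at the right end of the last one. One of these two indices is moving; call it $j$, and let $\pm$ be the sign of $n_j$. Let $\psi=\Gamma'/\Gamma$. The difference $\psi(1\pm B)-\psi(1\pm A)$ is rational in $A$, and $\sin\pi A$ equals $\sin\pi\beta_j$ up to sign. So \eqref{dd} and \eqref{gpm} give
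$$\frac{g_{j,\pm}'}{g_{j,\pm}}\pm2\beta_j'\,\psi(1\pm A)\in\K_0[[\zeta]].$$
As $\beta_j'\not\equiv0$, the Taylor coefficients of
$$\psi(1\pm A)=\sum_{m\geq0}\frac{\psi^{(m)}(x_0)}{m!}\big(\mp(\beta_j(z)-\beta_j(a_j))\big)^m,\qquad x_0=1+|n_j|\mp\beta_j(a_j),$$
lie in $\K_1$. The powers of $\beta_j(z)-\beta_j(a_j)$ have strictly increasing finite orders. By induction, $\psi^{(m)}(x_0)\in\K_1$ for all $m$.

Along our sequence $x_0$ tends to $+\infty$ on a horizontal line. By Lemma \ref{holder}, a nonzero complex polynomial in $\psi'(x_0),\psi''(x_0),\dots$ is eventually nonzero, so it is nonzero in $\K$. These elements of $\K_1$ are thus algebraically independent over $\C$, which contradicts \eqref{finite}.
\end{proof}

\section{Appendix}
\subsection{The confluent hypergeometric model}
Let $\varphi(A,B;x)=x^AU(A,1+A-B,x)$. It is entire and symmetric in $(A,B)$. The standard properties of Kummer's function \cite[\S\S13.2, 13.7]{DLMF} give
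\begin{equation}\label{phi}
\varphi(A,B;x)\sim\sum_{q\geq0}\frac{(A)_q(B)_q}{q!}(-x)^{-q}
\end{equation}
in closed subsectors of $|\arg x|<3\pi/2$, locally uniformly in $(A,B)$. They also give, for $y>0$,
\begin{equation}\label{connection}
\varphi(A,B;ye^{i\pi})-\varphi(A,B;ye^{-i\pi})=\frac{2\pi i\,y^{A+B-1}e^{-y}}{\Gamma(A)\Gamma(B)}\,\varphi(1-A,1-B;y).
\end{equation}
For $\gamma_+\gamma_-=AB$ and $x\notin\R$, define with principal branches
\begin{equation}\label{model}
M(x)=\begin{pmatrix}\varphi(-A,-B;x)&\gamma_+x^{-1}\varphi(1+A,1+B;-x)\\ \gamma_-x^{-1}\varphi(1-A,1-B;x)&\varphi(A,B;-x)\end{pmatrix}.
\end{equation}

\begin{lemma}\label{modellemma}
(i) The matrix $M(x+i0)^{-1}M(x-i0)$ equals
$$\begin{pmatrix}1&\dfrac{2\pi i\,\gamma_+x^{A+B}e^{-x}}{\Gamma(1+A)\Gamma(1+B)}\\0&1\end{pmatrix}\ \text{for }x>0,\qquad\begin{pmatrix}1&0\\ \dfrac{2\pi i\,\gamma_-(-x)^{-A-B}e^{x}}{\Gamma(1-A)\Gamma(1-B)}&1\end{pmatrix}\ \text{for }x<0.$$
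(ii) $\det M=1$.\\
(iii) Let $\pi_m(A,B)$ be the coefficient of $x^{-m}$ in the expansion of $\varphi(-A,-B;x)\varphi(1+A,1+B;-x)$. For every $m\geq0$ and $b\in\Z$, the polynomial $A\mapsto\pi_m(A,A+b)$ is not zero.
\end{lemma}
\begin{proof}
Applying \eqref{connection} to each entry and using $\gamma_+\gamma_-=AB$ shows that $M(x-i0)$ is $M(x+i0)$ times the matrices in (i). So $\det M$ has no jump, and it tends to $1$ at infinity. If $0<B-A<1$, it is $O(|x|^{A-B})$ at the origin, and therefore equals $1$. Analytic continuation in $(A,B)$ gives (ii), and with it (i). For (iii), take $A=0$ if $b\geq0$ and $B=0$ if $b<0$. The first factor is then $1$, and $\pi_m=(1+|b|)_m\neq0$.
\end{proof}

\subsection{H\"older's theorem at infinity}
We need H\"older's theorem for asymptotic series. The argument is classical (see for instance \cite{HS08}) and is included for completeness.

\begin{lemma}\label{holder}
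Let $P\in\C[u_1,\dots,u_q]$ be nonzero. Then $P(\psi'(x),\dots,\psi^{(q)}(x))\neq0$ for all large $x$ with $|\arg x|\leq\pi/4$.
\end{lemma}
\begin{proof}
Let $\hat\psi_m\in\C[[1/x]]$ be the asymptotic series of $\psi^{(m)}$. It suffices to show that $\hat\psi_1,\dots,\hat\psi_q$ are algebraically independent over $\C(x)$. They satisfy $\hat\psi_m(x+1)=\hat\psi_m(x)+v_m(x)$, with $v_m=(-1)^mm!\,x^{-m-1}$.

Suppose that there is a relation $Q(x,u)\in\C(x)[u]$. Take it monic, with the smallest leading monomial for the graded lexicographic order. Then $Q(x+1,u+v(x))-Q(x,u)$ is a relation with a smaller leading monomial, so it is zero. The partial derivatives of $Q$ in $u$ have the same invariance, and one of them (possibly $Q$ itself) has degree exactly one, say $\sum c_m(x)u_m+f(x)$. Its invariance means that the $c_m$ are constant and that
$$\sum c_mv_m(x)=f(x)-f(x+1).$$
The left side has exactly one pole in $\C$. The right side has none or at least two, as one sees from the two extreme poles of $f$ in a class modulo $\Z$. This is a contradiction.
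\end{proof}

\end{document}
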